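# A short convergence proof for the adaptive two-point stepsize gradient algorithm

Claude

*Autonomous unpublished manuscript*

Dai and Zhang proved that their adaptive two-point stepsize gradient algorithm is globally convergent for twice continuously differentiable functions with a bounded level set, under a machine precision assumption. This paper gives a short, self-contained proof of their theorem under the same hypotheses. The main part of the original argument is replaced by taking upper limits in a single inequality. The same inequality shows that the whole sequence of gradients tends to zero. An example in two variables shows that the theorem is false if the precision assumption is removed.

**Keywords:** unconstrained optimization, two-point stepsize gradient method, nonmonotone line search, global convergence

**AMS subject classification:** 65K05, 90C30

## 1. Introduction

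Consider the problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1.1}$$

where $f$ is smooth, and write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. The two-point stepsize gradient method of Barzilai and Borwein [1] is the iteration

$$x_{k+1}=x_k-\alpha_kg_k \tag{1.2}$$

with the stepsize $s_{k-1}^{\mathrm T}s_{k-1}/s_{k-1}^{\mathrm T}y_{k-1}$, where $s_{k-1}=x_k-x_{k-1}$ and $y_{k-1}=g_k-g_{k-1}$.

Without a safeguard the method can cycle, even on a strongly convex function [2]. Raydan [8] globalized it by the nonmonotone line search of Grippo, Lampariello and Lucidi [6], which compares each trial value with the largest of a fixed number of recent function values. Developing an idea of Toint [9], Dai and Zhang [4] replaced this maximum by a reference value that is reset only from time to time. They proved that the resulting adaptive two-point stepsize gradient (ATSG) algorithm converges globally under a machine precision assumption [4, theorem 3.2], and asked whether it does so without that assumption.

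The proof in [4] is by contradiction. It divides the iterations into blocks between resets, shows that the reference values are nonincreasing within each block, shows that the recent maxima are nonincreasing from block to block, and extracts a subsequence along which these maxima fall by a fixed amount. The necessary stepsize bound is referred to [3]. Hager and Zhang [7] follow a similar plan for a gradient projection method, and isolate the requirement that the reference value be at most the recent maximum infinitely often. Grapiglia and Sachs [5] give a simple analysis of line searches in which the gap between the reference value and $f_k$ tends to zero. For rules based on a maximum, however, that property needs a separate argument (see [5, corollary 3.2]).

Our proof uses the fact that a sequence and its maxima over a window of fixed length have the same upper limit. This device is familiar from inequalities with delay, and we claim only its application here. It makes the blocks, both monotonicity statements and the subsequence construction unnecessary, and it requires no information on the gap. Section 2 recalls the line search, and section 3 contains the proof, including the stepsize bound. Section 4 answers the question of [4] in the negative.

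## 2. The adaptive nonmonotone line search

The line search of [4] has integer parameters $P>M>L\geqslant1$ and real parameters $\gamma_1,\gamma_2\geqslant1$, $0<\delta<1$ and $0<\sigma_1<\sigma_2<1$. It stores a reference value $f_{\mathrm r}$, the best value $f_{\min}$ found so far, and the largest value $f_{\mathrm c}$ met since $f_{\min}$ was found. A counter $l$ records iterations without improvement of $f_{\min}$, and a counter $p$ records consecutive acceptances of the first trial stepsize. We write $\|\cdot\|$ for the Euclidean norm and

$$F_k=\max\{f_i:\ i\geqslant 1,\ k-M<i\leqslant k\} \tag{2.1}$$

for the quantity called $f_{\max}$ in [4].

Two rules can change the reference value. The first is

$$f_{\mathrm r}:=\begin{cases}f_{\mathrm c},&\text{if }F_k-f_{\min}>\gamma_1(f_{\mathrm c}-f_{\min}),\\ F_k,&\text{otherwise.}\end{cases} \tag{2.2}$$

The second, which makes no assignment when its condition fails, is

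$$f_{\mathrm r}:=F_k\quad\text{if }F_k>f_k\text{ and }f_{\mathrm r}-f_k\geqslant\gamma_2(F_k-f_k). \tag{2.3}$$

We have cleared the denominators used in [4], so that (2.2) is also defined when $f_{\mathrm c}=f_{\min}$. Given a first trial stepsize $\alpha_k^{(1)}$, the search along $-g_k$ runs as follows.

**Algorithm 2.1** (The line search of [4]).

*Step 1* (Reference value).
(i) If $l=L$, apply (2.2) and set $l:=0$.
(ii) If $p>P$, apply (2.3).

*Step 2* (First trial). Set $\alpha:=\alpha_k^{(1)}$. If

$$f(x_k-\alpha g_k)\leqslant f_{\mathrm r}-\delta\alpha\|g_k\|^2, \tag{2.4}$$

set $p:=p+1$ and go to Step 4. Otherwise set $p:=0$.

*Step 3* (Backtracking). Replace $\alpha$ by a number in $[\sigma_1\alpha,\sigma_2\alpha]$, and repeat this until

$$f(x_k-\alpha g_k)\leqslant\min\{F_k,f_{\mathrm r}\}-\delta\alpha\|g_k\|^2. \tag{2.5}$$

*Step 4* (Stored values).
(i) Set $\alpha_k:=\alpha$ and $f_{k+1}:=f(x_k-\alpha_kg_k)$.
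(ii) If $f_{k+1}<f_{\min}$, set $f_{\mathrm c}:=f_{\min}:=f_{k+1}$ and $l:=0$. Otherwise set $l:=l+1$.
(iii) Set $f_{\mathrm c}:=\max\{f_{\mathrm c},f_{k+1}\}$.

## 3. The ATSG algorithm and its global convergence

We state the algorithm with stopping tolerance zero, which is the case treated by the theorem.

**Algorithm 3.1** (The ATSG algorithm of [4]).

*Step 0.* Choose $x_1\in\mathbb R^n$, $0<\alpha_{\min}<\alpha_{\max}$ and $\alpha_1^{(1)}\in[\alpha_{\min},\alpha_{\max}]$. Set $k:=1$, $l:=p:=0$ and $f_{\mathrm r}:=f_{\mathrm c}:=f_{\min}:=f_1$.

*Step 1.* If $g_k=0$, stop.

*Step 2.* Find $\alpha_k$ by algorithm 2.1 and define $x_{k+1}$ by (1.2).

*Step 3.* If $s_k^{\mathrm T}y_k>0$, let $\alpha_{k+1}^{(1)}$ be the point of $[\alpha_{\min},\alpha_{\max}]$ nearest to $s_k^{\mathrm T}s_k/s_k^{\mathrm T}y_k$. Otherwise let $\alpha_{k+1}^{(1)}=\alpha_{\max}$.

*Step 4.* Increase $k$ by one and return to Step 1.

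Immediately before their theorem, Dai and Zhang assume a machine precision $\varepsilon>0$, in the sense that $a<b$ entails $a\leqslant b-\varepsilon$. Their proof applies this to the comparison in Step 4(ii) of algorithm 2.1, and that is the only instance we need:

**(A)** *There is an $\varepsilon>0$ such that, whenever $f_{\min}$ is lowered, it is lowered by at least $\varepsilon$.*

**Theorem 3.2** (Dai and Zhang). *Let $f:\mathbb R^n\to\mathbb R$ be twice continuously differentiable, let $\Omega=\{x:f(x)\leqslant f_1\}$ be bounded, and assume (A). Then algorithm 3.1 either stops with $g_k=0$ or generates an infinite sequence with*

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{3.1}$$

*Proof.* Let $r_k$ be the value of $f_{\mathrm r}$ used in the tests of iteration $k$. Call $k$ a *reset* if $k=1$ or if iteration $k$ assigns a value to $f_{\mathrm r}$. Then

$$f_k\leqslant r_k\leqslant F_k\ \text{ at a reset},\qquad r_k=r_{k-1}\ \text{ otherwise}. \tag{3.2}$$

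Indeed, at a reset $r_k$ is $F_k$ or $f_{\mathrm c}$. Step 4 of the line search keeps $f_{\mathrm c}\geqslant\max\{f_k,f_{\min}\}$, and since $\gamma_1\geqslant1$, rule (2.2) selects $f_{\mathrm c}$ only if $f_{\mathrm c}<F_k$. Both (2.4) and (2.5) imply $f_{k+1}\leqslant r_k$, so (3.2) gives $f_k\leqslant r_k\leqslant f_1$ by induction. Thus the iterates stay in the compact set $\Omega$.

Next comes the usual Armijo estimate. Let $K>0$ bound $\|\nabla^2f\|$ on a ball containing all points $x-\alpha\nabla f(x)$ with $x\in\Omega$ and $0\leqslant\alpha\leqslant\alpha_{\max}$. By Taylor's theorem, any trial stepsize $\alpha\leqslant\tau:=2(1-\delta)/K$ satisfies

$$f(x_k-\alpha g_k)\leqslant f_k-\alpha\left(1-\tfrac12K\alpha\right)\|g_k\|^2\leqslant f_k-\delta\alpha\|g_k\|^2,$$

and is accepted because $f_k\leqslant\min\{F_k,r_k\}$. Hence every line search terminates, with $\alpha_k\geqslant c:=\min\{\alpha_{\min},\sigma_1\tau\}$. If $j(k)$ is the last reset not later than $k$, the acceptance tests and (3.2) now give

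$$f_{k+1}+\delta c\|g_k\|^2\leqslant r_k\leqslant F_{j(k)}. \tag{3.3}$$

Suppose that the algorithm does not stop. Since $\{f_k\}$ is bounded, (A) allows $f_{\min}$ to be lowered only finitely often. After that, $l$ reaches $L$ and causes a reset every $L$ iterations, so $j(k)\to\infty$. By (2.1), the finite number $\lambda=\limsup f_k$ is also the upper limit of $F_k$. Taking upper limits in (3.3) therefore yields

$$\lambda+\delta c\liminf_{k\to\infty}\|g_k\|^2\leqslant\lambda,$$

which is (3.1). □

The rest of the paper is not needed for theorem 3.2. We first note that (3.3) is an inequality of the type in [6], with a longer memory. An argument of Dai [3] for such inequalities then strengthens (3.1).

**Corollary 3.3.** *Under the hypotheses of theorem 3.2, including (A), if the algorithm does not stop then $\sum_k\|g_k\|^2<\infty$. In particular, $g_k\to0$.*

*Proof.* Eventually there is a reset at least every $L$ iterations, so $k-j(k)$ is bounded. Hence, for some integer $W\geqslant1$ and all $k$, (3.3) gives

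$$f_{k+1}+\delta c\|g_k\|^2\leqslant V_k:=\max\{f_i:\ i\geqslant1,\ k-W<i\leqslant k\}.$$

In particular, $V_k$ is nonincreasing. Choose $i$ with $k\leqslant i<k+W$ and $f_{i+1}=V_{k+W}$. Then $\delta c\|g_i\|^2\leqslant V_k-V_{k+W}$. By the Hessian bound, one iteration multiplies the gradient norm by at most $C=1+K\alpha_{\max}$, so

$$\delta c\|g_{k+W}\|^2\leqslant C^{2W}(V_k-V_{k+W}).$$

The right-hand side is summable, since the sum telescopes and $V_k$ is bounded below. □

A remark after the proof in [4] says that $g_k\to0$ cannot be established, because a run might return to the value $f_1$ every $L$ iterations. Such runs do not occur: the acceptance tests give $f_{k+1}<r_k\leqslant f_1$ for all $k$.

## 4. An example in exact arithmetic

We now show that (A) cannot be deleted from theorem 3.2. We use the parameter values suggested in [4]:

$$\begin{gathered}L=3,\quad M=8,\quad P=40,\quad\gamma_1=8/3,\quad\gamma_2=5,\quad\delta=10^{-4},\\ \alpha_{\min}=10^{-30},\quad\alpha_{\max}=10^{30},\quad\alpha_1^{(1)}=1/\|g_1\|_\infty.\end{gathered} \tag{4.1}$$

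No backtracking will occur, so the rule used for it is immaterial. Burdakov, Dai and Huang [2] found a cycle of four points for the method without a line search. Our iterates also approach a cycle of four points, but they keep improving $f_{\min}$ and never change the reference value.

**Proposition 4.1.** *There are a function $f\in C^\infty(\mathbb R^2)$ with bounded level sets and a starting point for which algorithm 3.1, run in exact arithmetic with the parameters (4.1), has $\|g_k\|\geqslant1$ for all $k$.*

*Proof.* For $j\geqslant0$ put

$$u_j=(-1)^j(1+2^{-j}),\quad v_j=\tfrac12(-1)^j,\quad z_{2j+1}=(u_j,v_j),\quad z_{2j+2}=(u_j,v_{j+1}).$$

Consider the sets

$$\begin{aligned}S_0&=\{z_1\}=\{(2,\tfrac12)\},\\ S_1&=\{(u,v):1\leqslant|u|\leqslant\tfrac32,\ |v|=\tfrac12,\ uv>0\},\\ S_2&=\{(u,v):1\leqslant|u|\leqslant2,\ |v|=\tfrac12,\ uv<0\}.\end{aligned}$$

The points $z_3,z_5,\dots$ lie in $S_1$, and $z_2,z_4,\dots$ lie in $S_2$. The three sets are compact, pairwise disjoint and disjoint from the axes. Using smooth cutoff functions, choose $f\in C^\infty(\mathbb R^2)$ equal to $u^2+v^2$ outside a large disc and such that

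$$f(u,v)=\begin{cases}|v|+11/2&\text{near }S_0,\\ |v|+9/2&\text{near }S_1,\\ (3u^2+2|u|)/4&\text{near }S_2.\end{cases}$$

Its level sets are bounded. We have $f(z_1)=6$ and $f(z_k)=5$ for odd $k\geqslant3$, while $4=f(z_2)>f(z_4)>\cdots$. Moreover,

$$\nabla f(z_{2j+1})=(-1)^j(0,1),\qquad\nabla f(z_{2j+2})=(-1)^j(2+3\cdot2^{-j-1},\,0).$$

Thus $z_{k+1}=z_k-\nabla f(z_k)$, consecutive gradients are orthogonal, and $1\leqslant\|\nabla f(z_k)\|\leqslant7/2$.

Start from $x_1=z_1$. We show by induction that iteration $k$ begins with $x_k=z_k$, $\alpha_k^{(1)}=1$ and $f_{\mathrm r}=6$. This holds for $k=1$. Suppose that it holds up to $k$.

Every iterate of even index has lowered $f_{\min}$, so $l\leqslant1$ and (2.2) is not applied. If $p>P$, then $k>M$ and $F_k=5$. The condition in (2.3) then fails, since $F_k=f_k$ for odd $k$, while $f_k\leqslant4$ gives $6-f_k<5(5-f_k)$ for even $k$. Hence $f_{\mathrm r}$ remains $6$.

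The unit step passes (2.4), because $f(z_{k+1})\leqslant5<6-\delta(7/2)^2$. So $x_{k+1}=z_{k+1}$. Finally, $s_k=-g_k$ and $g_k^{\mathrm T}g_{k+1}=0$ give $s_k^{\mathrm T}y_k=s_k^{\mathrm T}s_k>0$, whence $\alpha_{k+1}^{(1)}=1$. □

## 5. Concluding remarks

The theorem of Dai and Zhang follows from the single inequality (3.3), once resets are known to occur infinitely often. The proof does not use the formula for the first trial stepsize beyond its bounds, the ordering of $L$, $M$ and $P$, or the condition that triggers (2.3).

Assumption (A) serves only to force the resets, and proposition 4.1 shows that without it they may never come. The assumption can be built into the algorithm by replacing the test in Step 4(ii) of algorithm 2.1 with $f_{k+1}\leqslant f_{\min}-\varepsilon$ for a fixed $\varepsilon>0$. A margin of this kind appears in the implementation of Hager and Zhang [7]. With that change, the proofs of theorem 3.2 and corollary 3.3 apply word for word in exact arithmetic.
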